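\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Row and Column Iterations by Exchanging Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao and Xiang showed that a quantum state encoding the $k$-th iterate of the Kaczmarz method, or of the coordinate descent method, can be prepared in time $O(k\log n)$, given efficient preparation of the rows or columns of the matrix. We derive both results from one observation: a Kaczmarz step overwrites one component of a vector, and overwriting can be done by a swap. What remains after $k$ swaps is the Kaczmarz iterate. When the same swaps are run on the columns, the pieces swapped out give the increments of coordinate descent. The proof needs no recursive state preparation and no recurrences for amplitudes or costs. It also improves the normalization for coordinate descent from $k+1$ to $\sqrt{2(k+1)}$.
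\end{abstract}

\section{Introduction}

Large linear systems $A\vx=\vb$ are commonly solved by iteration, and the cheapest iterations read only one row or one column of $A$ at a time. The row method goes back to Kaczmarz \cite{Kaczmarz}, and the column method is known as coordinate descent. Their randomized versions were analyzed in \cite{SV} and \cite{LL}.

The two schemes are as follows. Let $A$ be a real $n$-by-$n$ matrix with rows $\va_t^T$ and columns $\vc_t$. Let $\vx_0$ be an initial guess, and choose indices $t_1,t_2,\ldots\in\{1,\ldots,n\}$, at random or otherwise. As in \cite{SX}, the rows have unit norm in the row method and the columns have unit norm in the column method. The Kaczmarz iteration is
\begin{equation}\label{row}
\vx_j=(I-\va_{t_j}\va_{t_j}^T)\,\vx_{j-1}+b_{t_j}\va_{t_j}.
\end{equation}
With $\vr_j=\vb-A\vx_j$ and $\ve_t$ the $t$-th standard basis vector, coordinate descent is
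\begin{equation}\label{col}
\vx_j=\vx_{j-1}+(\vc_{t_j}^T\vr_{j-1})\,\ve_{t_j},
\qquad
\vr_j=(I-\vc_{t_j}\vc_{t_j}^T)\,\vr_{j-1}.
\end{equation}

In \cite[Theorems 1 and 2]{SX}, Shao and Xiang prepare, for each method, a state $\ket{X_k}$ encoding $\vx_k$ in time $O(k\log n)$. Their construction is recursive. A Kaczmarz step superposes the previous state with a row state, using amplitudes tuned to the current normalization, then reorders the ancillas and applies a block-encoding of a projection. Coordinate descent has a separate construction, with two coupled sequences of states and two further families of gates. The recursion also makes the gate count delicate. Each step places the whole earlier circuit under a new control. In the column method each step also calls for a residual state, and these preparations must be shared to avoid a cost quadratic in $k$.

The relaxed methods of Liu et al.\ \cite{Liu} and the multi-row method of Lin, Tian and Sun \cite{Lin} keep this recursion. In \cite{Nghiem}, Nghiem, Do and Phan build the Kaczmarz step from general block-encoding arithmetic, at a cost exponential in $k$.

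In this paper we prove both theorems without the recursion. We load all the data at the start and then exchange components $k$ times. The normalization is just the norm of the data, the gates are counted directly, and one identity, equation (\ref{key}) below, serves both methods. We obtain the states of \cite{SX} exactly, apart from their unspecified garbage terms.

The ingredients have precedents. Our exchange operator is the block-encoding of \cite{SX} with a swap in place of the Pauli-$X$ gate. Giving each step its own copy of the space is the idea of a unitary dilation \cite{Schaffer}, and initial data and source terms are loaded in one superposition in \cite{BCOW}. We load by the unary method of \cite{Johri,KLM}, and we add vectors as in a linear combination of unitaries \cite{CW}.

Our conventions are the following.

\begin{enumerate}
\item[i.] After padding with zeros, $n\ge2$ is a power of two, and vectors are unnormalized states of a data register of $\log n$ qubits. Thus $\vz=\|\vz\|\ket{\vz}$ and $\ve_1=\ket{0}$. Time is the number of one- and two-qubit gates. A unit vector $\vv$ is \emph{prepared in time $O(\log n)$} if $\vv=V\ket{0}$ for a unitary $V$ such that $V$ and $V^\dag$, with or without one control qubit, take time $O(\log n)$. Any circuit of size $O(\log n)$ has this property. The only result we quote is that a NOT gate with $q$ controls takes time $O(q)$, using one reusable work qubit \cite{Barenco}.

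\item[ii.] Take $m+1\ge 2$ ancilla qubits numbered $0,\ldots,m$, and let $\ket{u_j}$ be the basis state in which qubit $j$ alone equals $1$. A \emph{list} is a vector
\[
[\vz_0,\ldots,\vz_m]=\sum_{j=0}^m\ket{u_j}\otimes\vz_j .
\]
An operator on the data register controlled by qubit $j$ acts on entry $j$ only. A CNOT from each of the qubits $1,\ldots,m$ to qubit $0$ sets that qubit to $1$ in every term. Dropping it leaves the \emph{output form}
\[
\|\vz_0\|\,\ket{0}^{\otimes m}\ket{\vz_0}+\ket{0^\bot}^{\otimes m}\ket{\cdots},
\]
where, as in \cite{SX}, the last term has no component with all ancillas equal to $0$.

\item[iii.] A rotation in the plane of $\ket{u_0}$ and $\ket{u_j}$ is a gate on qubits $0$ and $j$. Hence, for any unit vector $w\in\mathbb{R}^{m+1}$, a product $Q_w$ of $m$ such Givens rotations maps $\ket{u_0}$ to $\sum_jw_j\ket{u_j}$. Consequently, entry $0$ of $Q_w^\dag[\vz_0,\ldots,\vz_m]$ is $\sum_jw_j\vz_j$. If unit vectors $\vv_j$ are prepared in time $O(\log n)$, we can \emph{load} $[w_0\vv_0,\ldots,w_m\vv_m]$ in time $O(m\log n)$: apply $Q_w$ to $\ket{u_0}\ket{0}$, then prepare each $\vv_j$ controlled by qubit $j$.
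\end{enumerate}

\section{The quantum Kaczmarz algorithm}

Let $V_t\ket{0}=\va_t$ and $P_j=\va_{t_j}\va_{t_j}^T$. Step $j$ of (\ref{row}) replaces the component $P_j\vx_{j-1}$ of the iterate by $b_{t_j}\va_{t_j}$. The replacement does not depend on the iterate, so we can store it in entry $j$ of a list beforehand and swap it in when its turn comes. Define the unitary
\begin{equation}\label{U}
U_j=I\otimes(I-P_j)+{\rm SWAP}_{0,j}\otimes P_j ,
\end{equation}
where ${\rm SWAP}_{0,j}$ swaps the ancilla qubits $0$ and $j$. This swap exchanges $\ket{u_0}$ with $\ket{u_j}$ and fixes every other $\ket{u_i}$. So $U_j$ changes only entries $0$ and $j$ of a list, by
\begin{equation}\label{exchange}
(\vz_0,\ \vz_j)\longmapsto\big((I-P_j)\vz_0+P_j\vz_j,\ \ (I-P_j)\vz_j+P_j\vz_0\big).
\end{equation}

\begin{algorithm}[H]
\caption{\bf The Kaczmarz method by exchanges}\label{alg1}
\begin{algorithmic}[1]
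\STATE Choose $t_1,\ldots,t_k$, and load the list $[\vx_0,\,b_{t_1}\va_{t_1},\ldots,b_{t_k}\va_{t_k}]$ divided by its norm $\mu_k$.
\STATE Apply $U_1,\ldots,U_k$ in this order.
\end{algorithmic}
\end{algorithm}

Entry $j\ge1$ is touched only by $U_j$. By (\ref{exchange}) and (\ref{row}), $U_j$ turns the pair $(\vx_{j-1},\,b_{t_j}\va_{t_j})$ into $(\vx_j,\,P_j\vx_{j-1})$. Therefore
\begin{equation}\label{key}
U_k\cdots U_1\,[\vx_0,\ b_{t_1}\va_{t_1},\ \ldots,\ b_{t_k}\va_{t_k}]
=[\vx_k,\ P_1\vx_0,\ \ldots,\ P_k\vx_{k-1}].
\end{equation}

\begin{theorem}\label{thm1}
Suppose that the unit vectors $\vx_0,\va_1,\ldots,\va_n$ are each prepared in time $O(\log n)$. For every $k\ge1$ and all $t_1,\ldots,t_k$, with $\vx_k$ given by (\ref{row}), a state
\[
\ket{X_k}=\frac{\|\vx_k\|}{\mu_k}\,\ket{0}^{\otimes k}\ket{\vx_k}+\ket{0^\bot}^{\otimes k}\ket{\cdots},
\qquad
\mu_k^2=1+\sum_{j=1}^kb_{t_j}^2,
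\]
can be prepared in time $O(k\log n)$.
\end{theorem}

\begin{proof}
The list in step 1 of Algorithm \ref{alg1} has squared norm $1+\sum_jb_{t_j}^2$. By (\ref{key}), the algorithm ends with $\vx_k/\mu_k$ in entry $0$, so its output form is $\ket{X_k}$. Loading takes time $O(k\log n)$, and the output form takes $k$ gates. To apply $U_j$, apply $V_{t_j}^\dag$, then ${\rm SWAP}_{0,j}$ controlled on the data register being $\ket{0}$, then $V_{t_j}$. A swap is three CNOT gates, so each $U_j$ takes time $O(\log n)$.
\end{proof}

This is Theorem 1 of \cite{SX}. (There the steps are numbered from $0$. The printed formula for $\mu_k^2$ omits the term $b_{t_0}^2$ of the first step, which the recurrence defining $\mu_k$ includes.) For uniformly sampled rows, $\mathbb{E}[\mu_k^2]=1+k\|\vb\|^2/n$. When $\vb=0$, taking norms in (\ref{key}) gives $\|\vx_0\|^2=\|\vx_k\|^2+\sum_j\|P_j\vx_{j-1}\|^2$, a familiar identity from the theory of the Kaczmarz method in Hilbert space \cite{JST,KM}.

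\section{The quantum coordinate descent algorithm}

In this section $V_t\ket{0}=\vc_t$ and $P_j=\vc_{t_j}\vc_{t_j}^T$, and $U_j$ is again given by (\ref{U}). The residuals in (\ref{col}) obey the Kaczmarz iteration for the columns with zero right-hand side, so (\ref{key}) applies to them. The pieces swapped out are $P_j\vr_{j-1}$. Let $S_t$ be $V_t^\dag$ followed by the NOT gates that turn $\ket{0}$ into $\ve_t$. Then $S_t\vc_t=\ve_t$, and so
\begin{equation}\label{increment}
S_{t_j}P_j\vr_{j-1}=(\vc_{t_j}^T\vr_{j-1})\,\ve_{t_j}=\vx_j-\vx_{j-1}.
\end{equation}
It remains to add these increments to $\vx_0$, which we keep in one extra entry.

\begin{algorithm}[H]
\caption{\bf The coordinate descent method by exchanges}\label{alg2}
\begin{algorithmic}[1]
\STATE Choose $t_1,\ldots,t_k$, and load $[\vr_0,0,\ldots,0,\vx_0]/\sqrt2$, with $k$ zero entries.
\STATE Apply $U_1,\ldots,U_k$ in this order.
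\STATE Apply $S_{t_j}$ to entry $j$, for $j=1,\ldots,k$.
\STATE Apply $Q_w^\dag$ with $w=(0,1,\ldots,1)/\sqrt{k+1}$.
\end{algorithmic}
\end{algorithm}

By (\ref{key}) and (\ref{increment}), steps 2 and 3 act as
\begin{equation}\label{chain}
\begin{aligned}
{[\vr_0,0,\ldots,0,\vx_0]}
&\longmapsto[\vr_k,\ P_1\vr_0,\ \ldots,\ P_k\vr_{k-1},\ \vx_0]\\
&\longmapsto[\vr_k,\ \vx_1-\vx_0,\ \ldots,\ \vx_k-\vx_{k-1},\ \vx_0].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm2}
Suppose that $\vx_0,\vr_0,\vc_1,\ldots,\vc_n$ are unit vectors, each prepared in time $O(\log n)$. For every $k\ge1$ and all $t_1,\ldots,t_k$, with $\vx_k$ given by (\ref{col}), a state
\[
\ket{X_k}=\frac{\|\vx_k\|}{\sqrt{2(k+1)}}\,\ket{0}^{\otimes(k+1)}\ket{\vx_k}+\ket{0^\bot}^{\otimes(k+1)}\ket{\cdots}
\]
can be prepared in time $O(k\log n)$.
\end{theorem}

\begin{proof}
Entries $1,\ldots,k+1$ of the last list in (\ref{chain}) sum to $\vx_k$. So Algorithm \ref{alg2} ends with $\vx_k/\sqrt{2(k+1)}$ in entry $0$, and its output form is $\ket{X_k}$. Steps 1, 2 and 3 each take time $O(k\log n)$. Step 4 and the output form each take $k+1$ gates.
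\end{proof}

Theorem 2 of \cite{SX} has amplitude $\|\vx_k\|/(k+1)$ and $2k$ ancillas. For $k=1$ this is the state above. For $k\ge2$ we obtain it by appending $k-1$ ancillas in the state $\ket{0}$ and rotating one of them so that its amplitude on $\ket{0}$ is $\sqrt{2/(k+1)}$. The residual state $\ket{R_k}=\|\vr_k\|\ket{0}^{\otimes k}\ket{\vr_k}+\ket{0^\bot}^{\otimes k}\ket{\cdots}$ of \cite{SX} is given by Theorem \ref{thm1}, applied to the columns with initial vector $\vr_0$ and zero right-hand side.

\begin{remark}
The initial residual may have any known norm $\rho>0$. For $\lambda>0$, load the normalized list $[\vr_0,0,\ldots,0,\lambda\vx_0]$, and take $w$ proportional to $(0,1,\ldots,1,1/\lambda)$. The same proof leaves $\vx_k/\sqrt{(\rho^2+\lambda^2)(k+\lambda^{-2})}$ in entry $0$. For $\lambda^2=\rho/\sqrt{k}$ the denominator equals $1+\rho\sqrt{k}$.
\end{remark}

\begin{remark}\label{binary}
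Shao and Xiang ask how to reduce the number of ancillas. It suffices to write the label $\ket{u_j}$ as the binary number $j$ on $q=\lceil\log_2(k+2)\rceil$ qubits, so that entry $0$ is already marked by $\ket{0}^{\otimes q}$. A control on entry $j$ is then computed into a work qubit in time $O(q)$. To swap or rotate two labels, conjugate by $O(q)$ NOT and CNOT gates that make them differ in a single bit, and act on that bit controlled by the others, again through a work qubit. Both algorithms then use $\log_2k+O(1)$ ancillas and time $O(k\log(nk))$, which is still $O(k\log n)$ when $k$ is polynomial in $n$. For products of block-encodings, the compression gadget of \cite{LW} gives a similar saving.
\end{remark}

\section{Conclusions}

The Kaczmarz iteration becomes unitary once the right-hand sides are counted as part of its input and the overwritten components as part of its output. This is identity (\ref{key}), and both theorems of \cite{SX} follow from it: the row method reads the first entry of the output, and the column method sums the others after relabelling them. As in \cite{SX}, the bounds assume efficient preparation of rows or columns, and they concern the encoding $\ket{X_k}$. Obtaining $\ket{\vx_k}$ itself requires postselection. For coordinate descent, its success probability here is larger than in \cite{SX} by the factor $(k+1)/2$.

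\begin{thebibliography}{99}

\bibitem{Barenco} A. Barenco et al., Elementary gates for quantum computation, Phys. Rev. A 52, 3457--3467, 1995.

\bibitem{BCOW} D. W. Berry, A. M. Childs, A. Ostrander, G. Wang, Quantum algorithm for linear differential equations with exponentially improved dependence on precision, arXiv:1701.03684, 2017.

\bibitem{CW} A. M. Childs, N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. 12, 901--924, 2012.

\bibitem{Johri} S. Johri et al., Nearest centroid classification on a trapped ion quantum computer, npj Quantum Inf. 7, 122, 2021.

\bibitem{JST} P. Jorgensen, M.-S. Song, F. Tian, A Kaczmarz algorithm for sequences of projections, infinite products, and applications to frames in IFS $L^2$ spaces, arXiv:1904.04414, 2019.

\bibitem{Kaczmarz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35, 355--357, 1937.

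\bibitem{KLM} I. Kerenidis, J. Landman, N. Mathur, Classical and quantum algorithms for orthogonal neural networks, arXiv:2106.07198, 2021.

\bibitem{KM} S. Kwapie\'n, J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, Studia Math. 148, 75--86, 2001.

\bibitem{LL} D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35, 641--654, 2010.

\bibitem{Lin} W. Lin, G. Tian, X. Sun, Quantum multi-row iteration algorithm for linear systems with non-square coefficient matrices, arXiv:2409.04010, 2024.

\bibitem{Liu} X.-Q. Liu, J. Wang, M. Li, S.-Q. Shen, W. Li, S.-M. Fei, Quantum relaxed row and column iteration methods based on block-encoding, arXiv:2206.13730, 2022.

\bibitem{LW} G. H. Low, N. Wiebe, Hamiltonian simulation in the interaction picture, arXiv:1805.00675, 2018.

\bibitem{Nghiem} N. A. Nghiem, T. K. Do, T. V. Phan, Quantum Kaczmarz algorithm for solving linear algebraic equations, arXiv:2601.01342, 2026.

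\bibitem{Schaffer} J. J. Sch\"affer, On unitary dilations of contractions, Proc. Amer. Math. Soc. 6, 322, 1955.

\bibitem{SX} C. Shao, H. Xiang, Randomized row and column iterative methods with a quantum computer, arXiv:1905.11686, 2019. Journal version: Row and column iteration methods to solve linear systems on a quantum computer, Phys. Rev. A 101, 022322, 2020. Our references are to the preprint.

\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15, 262--278, 2009.

\end{thebibliography}

\end{document}
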